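# Oligopoly or Oligopsony? Efficiency Loss in Cournot Markets with Convex Supply and Concave Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A market defines two Cournot games: an oligopoly, in which the producers choose quantities and the consumers take prices, and an oligopsony, in which the roles are reversed. Either game can lose almost all of the aggregate surplus. We ask whether both can do so in the same market. We allow any number of heterogeneous producers with convex costs and consumers with concave utilities, and we assume that the market supply curve is convex and the market demand curve is concave. We show that one of the two games then retains at least $(\sqrt{57}-5)/4\approx 0.637$ of the maximal aggregate surplus at each of its Nash equilibria. The constant is tight, and the game can be identified from the two market curves alone. We also show that if one game has an equilibrium that retains only a small fraction $\varepsilon$ of the surplus, then the other loses a fraction at most $(8/27+o(1))\varepsilon^3$, which is again tight. When both curves are affine, the tight guarantee for the better game is $7/8$.

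## 1 Introduction

In a Cournot model, one side of the market holds the market power. In an *oligopoly*, producers choose quantities and the price is read from the demand curve. In an *oligopsony*, consumers choose quantities and the price is read from the supply curve. Johari and Tsitsiklis [9] studied the loss of aggregate surplus in both games, assuming concave demand in the first and convex supply in the second. They bounded the loss for a single strategic participant, for identical participants facing a differentiable curve, and for an affine curve. They also showed that without such restrictions, two participants suffice to make the loss in either game arbitrarily close to 100%.

The two negative examples in [9] are mirror images, but they describe different markets. We fix a single market in which both curvature assumptions hold, and compare its two games. Can the market be highly inefficient whichever side holds the market power? We show that it cannot: for one of the two sides, the loss is below 36.3% at every equilibrium. This requires neither symmetry nor differentiability, and it does not depend on the number of participants.

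Earlier bounds treat one game at a time. Anderson and Renault [1] relate surplus ratios to the curvature of demand, and Condorelli and Szentes [3] characterize the possible divisions of surplus for identical firms with constant marginal cost. Guo and Yang [8] and Corchón [4] study parametric families of demand curves. Tsitsiklis and Xu [12] bound the loss for convex demand in terms of a ratio of slopes, and give a further example of arbitrarily high loss for concave demand. The worst cases in [9] for an affine curve, and in [4], consist of one efficient firm and a fringe of inefficient ones. We use the same configuration, and show that it remains extremal when the entire market supply curve is prescribed.

The idea of taking the better of a seller-controlled and a buyer-controlled mechanism comes from Bayesian mechanism design. Brustle et al. [2] used it to approximate the second-best gains from trade. Deng et al. [6] and Fei [7] used it to approximate the first-best in bilateral trade. In those mechanisms, the controlling side maximizes a single objective. In our games its members compete, and the arbitrarily high losses come from misallocation among them. Two other related models are those of Demirer and Rubens [5], who compare buyer and seller power in vertically related markets, and Kuleshov and Vetta [10], who study a proportional allocation mechanism in which both sides bid. We know of no earlier joint bound for the two Cournot games of a market.

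We begin in Section 2 with the model, and we determine the exact worst case surplus of each game for any given supply and demand curves in our class. Section 3 compares the games. We first show that their equilibrium surpluses sum to at least the maximal surplus. We then prove the main result, the tight guarantee of $(\sqrt{57}-5)/4$ for the better game, followed by the cubic bound stated in the abstract. Finally, we revisit two special cases of [9]. If both curves are affine, the choice of side raises the guarantee from $2/3$ to $7/8$. With $M$ identical producers, $N$ identical consumers and differentiable curves, it reduces the loss to at most $1/(2M+2N+1)$.

## 2 Cournot Games with Given Supply and Demand

A *market* consists of $M$ producers with cost functions $C_m$ and $N$ consumers with utility functions $U_n$. We write $z^+=\max\{z,0\}$.

**Assumption 1** *Each $C_m$ is convex and continuous on a closed, possibly unbounded, interval with left endpoint $0$. It equals $+\infty$ outside this interval, and $C_m(0)=0$. Each $-U_n$ has the same properties.*

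Thus capacity limits are allowed. The aggregate cost and utility of a quantity $q\ge 0$ are
$$C(q)=\min\Big\{\sum_m C_m(x_m):\sum_m x_m=q\Big\},\qquad U(q)=\max\Big\{\sum_n U_n(y_n):\sum_n y_n=q\Big\}.$$

**Assumption 2** *We have $C(q)=\int_0^q S$ and $U(q)=\int_0^q D$ for continuous functions $S$ and $D$ with $D(0)>S(0)$. The supply curve $S$ is convex and nondecreasing, and tends to $+\infty$. The demand curve $D$ is concave and nonincreasing, and tends to $-\infty$.*

These are the curvature conditions that [9] imposes on oligopsony and oligopoly, respectively. We need no sign conditions, because adding a common constant to all marginal costs and marginal utilities leaves every payoff below unchanged.

Let $W=U-C$. The function $D-S$ has a unique zero $q^*$. The competitive price is $p^*=D(q^*)=S(q^*)$, and the maximal aggregate surplus is $W^*=W(q^*)>0$. On $[0,q^*]$, the function $W$ is concave and increasing.

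In the *oligopoly*, producer $m$ chooses $x_m\geq 0$ and receives $x_mD(q)-C_m(x_m)$, where $q=\sum_m x_m$. The consumers take the price as given, so they divide $q$ efficiently. In the *oligopsony*, consumer $n$ chooses $y_n\ge0$ and receives $U_n(y_n)-y_nS(q)$, where $q=\sum_n y_n$, and the producers take the price as given. The aggregate surpluses are
$$W_s=U\Big(\sum_m x_m\Big)-\sum_m C_m(x_m),\qquad W_b=\sum_n U_n(y_n)-C\Big(\sum_n y_n\Big).$$
The subscript indicates whether the sellers or the buyers are strategic. We consider Nash equilibria in pure strategies. Each payoff is concave in the player's own quantity, and large quantities are dominated by zero. As in [9], equilibria therefore exist by Rosen's theorem for concave games [11].

We use the following form of the correspondence in [9, Theorem 15]. The *reflection* of a market has producers with costs $-U_n$ and consumers with utilities $-C_m$. Its supply curve is $-D$ and its demand curve is $-S$. Reflection preserves both assumptions and all surpluses, and it exchanges the two games. Hence each statement about oligopoly has a counterpart for oligopsony.

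Let $\boldsymbol x$ have total $q$, and put $P=D(q)$. Write $\partial^\pm$ for right and left derivatives. By concavity of the payoffs, $\boldsymbol x$ is an equilibrium if and only if for each $m$ there is $\lambda_m\in[-\partial^-D(q),-\partial^+D(q)]$ such that
$$x_m\ \text{ maximizes }\ c_mz-C_m(z)\ \text{ over } z\ge 0,\qquad\text{where } c_m=P-\lambda_mx_m. \tag{1}$$
When $q=0$, we read $c_m=P$.

Next we describe the worst equilibrium with a given total quantity. For $q\in(0,q^*)$, put $P=D(q)$ and $\lambda=-\partial^+D(q)$. Call $q$ *admissible* if $D(q)-S(q)\le\lambda q$. In that case $\lambda>0$ and $P>p^*$, and there are unique $\xi\in(0,q]$ and $R>q^*$ with
$$S(\xi)+\lambda\xi=P,\qquad S(R)=P. \tag{2}$$
Uniqueness of $R$ holds because $S$ is strictly increasing wherever it exceeds $S(0)$. Define
$$I=[0,\xi]\cup[R-q+\xi,\,R],\qquad F(q)=U(q)-\int_I S .$$
Thus $F(q)$ is the surplus when the cheapest $\xi$ units are produced, together with the most expensive $q-\xi$ units that cover their cost at price $P$.

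**Proposition 1** *Suppose that Assumptions 1 and 2 hold, and consider an oligopoly equilibrium with total $q$. Either $q=q^*$ and $W_s=W^*$, or $q$ is admissible and $W_s\ge F(q)$.*

*Proof.* Let $z_m(c)$ be the largest maximizer of $cz-C_m(z)$. It exists because $C_m\ge C$ and $S\to\infty$, and it is nondecreasing in $c$. The sum $Z(c)=\sum_m z_m(c)$ is the largest maximizer of $cz-C(z)$, so it is the length of $\{t\geq 0:S(t)\le c\}$. Since $c_m\le P$, condition (1) gives
$$x_m\le z_m(c_m)\le z_m(P),\qquad\text{and}\qquad z_m(c)\le x_m\ \text{ for } c<c_m. \tag{3}$$
If $q=0$, then (1) gives $C(z)\ge D(0)z$ for all $z$, contrary to $S(0)<D(0)$. So $0<q\le Z(P)$. It follows that $S(q)\le D(q)$, that is, $q\le q^*$.

Suppose that $q=q^*$. If $S(0)=p^*$, nonnegativity of profits gives $\sum_mC_m(x_m)\le p^*q^*=C(q^*)$. If $S(0)<p^*$, then $Z(P)=q^*$, so $x_m=z_m(P)$ for all $m$, and total cost is again minimal. In both cases $W_s=W^*$.

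Now suppose that $q<q^*$. Then $\lambda>0$. Otherwise all $c_m$ would equal $P$, so $q$ would maximize $Pz-C(z)$ and we would have $S(q)=D(q)$. Hence (2) has unique positive solutions $\xi<R$, and $Z(P)=R$.

For $c\le P$, define the nondecreasing function
$$a(c)=\sum_m\min\{x_m,z_m(c)\}.$$
This is the quantity produced at marginal cost at most $c$. Every unit produced has marginal cost at most $P$, so Fubini's theorem gives
$$Pq-\sum_mC_m(x_m)=\int_{-\infty}^P a(c)\,dc. \tag{4}$$

We bound $a(c)$ in two ways. First, by (3),
$$a(c)=Z(c)-\sum_m(z_m(c)-x_m)^+\ \ge\ Z(c)-\sum_m(z_m(P)-x_m)=Z(c)-(R-q). \tag{5}$$
Second, we claim that
$$a(c)\ge\min\{Z(c),\xi\}. \tag{6}$$
Choose $j$ with $c_j=\min_mc_m$. For $c<c_j$, we have $a(c)=Z(c)$ by (3). For $c\ge c_j$, there are two cases. If $c_j\le S(\xi)$, then $\lambda x_j\ge P-c_j\ge\lambda\xi$, so $a(c)\ge x_j\ge\xi$. If $c_j>S(\xi)$, then $a(c)\ge a(S(\xi))=Z(S(\xi))\ge\xi$. This proves (6).

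At $c=P$, inequality (6) gives $q\ge\xi$, so $q$ is admissible. Together, (5) and (6) say that $a(c)$ is at least the length of $I\cap[0,Z(c)]$. Substituting in (4), we obtain $Pq-\sum_mC_m(x_m)\ge\int_I(P-S)$. Since $I$ has length $q$, this is the inequality $W_s\ge F(q)$. □

The oligopoly depends on the consumers only through $D$. Let $w_s(D,S)$ be the infimum of $W_s$ over all finite sets of producers that satisfy Assumption 1 and have supply curve $S$, and over all of their equilibria. Define $w_b(D,S)$ in the same way for consumers. The next result shows that the preceding bound is exact.

**Proposition 2** *For any curves $D$ and $S$ as in Assumption 2,*
$$w_s(D,S)=\inf\big(\{W^*\}\cup\{F(q):q\text{ admissible}\}\big).$$

*Proof.* By Proposition 1, it suffices to approach $F(q)$ for each admissible $q$. Put $f=q-\xi$. If $f=0$, a monopolist with cost $C$ attains $F(q)$.

If $f>0$, take a large integer $K$ and define $R_K$ by $S(R_K)=P-\lambda f/K$. Then $q<R_K<R$, and $R_K\to R$ as $K\to\infty$. Let $T=R_K-f>\xi$. Give one producer the cost $C$ with capacity $T$. Give each of $K$ further producers the cost $(C(T+Kz)-C(T))/K$. By convexity, the aggregate cost is $C$.

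Let the first producer supply $\xi$, and let each of the others supply $f/K$. Their marginal costs are $P-\lambda\xi$ and $P-\lambda f/K$, so (1) holds with every $\lambda_m=\lambda$. Total cost is $\int_0^\xi S+\int_{R_K-f}^{R_K}S$, which tends to $\int_IS$. □

Our assumptions do not prevent a high loss in one of the two games, as the following example shows.

**Example 1** For small $\varepsilon>0$, let $\lambda=3/\varepsilon$ and $\mu=4\varepsilon/3$, and define
$$D(q)=\min\{1,\lambda(1-q)\},\qquad S(q)=\mu(q-1).$$
Then $q^*=1$ and $W^*=1+O(\varepsilon)$. The quantity $q=1-1/\lambda$ is admissible, with $P=1$ and $\xi=(1+\mu)/(\lambda+\mu)$. We have
$$F(q)=(1+\mu)\xi-\frac{\mu\xi^2}{2}+\frac{\mu(q-\xi)^2}{2}=\varepsilon+O(\varepsilon^2).$$
The construction in Proposition 2 therefore gives an oligopoly equilibrium with $W_s/W^*=\varepsilon+O(\varepsilon^2)$.

Suppose that the same market has a single consumer. As a monopsonist, this consumer solves $D(q)=S(q)+\mu q$ and buys $1-\delta$, where $\delta=\mu/(\lambda+2\mu)$. The loss is only
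$$W^*-W_b=\frac{(\lambda+\mu)\delta^2}{2}=\Big(\frac{8}{27}+o(1)\Big)\varepsilon^3 .\qquad\square$$

We close the section with three estimates that will be used repeatedly. The last is essentially the monopoly bound of [9, Corollary 17].

**Lemma 3** *Under Assumption 2, every admissible $q$ satisfies:*

*(a) $F(q)\ge W(\xi)\ge(\xi/q^*)W^*$;*

*(b) $q^*-q\le(P-p^*)/\lambda\le\xi$;*

*(c) $W(q)\ge\frac23W^*$.*

*Proof.* In the expression $F(q)=\int_0^q(D-P)+\int_I(P-S)$, both integrands are nonnegative. Restricting both integrals to $[0,\xi]$ gives $F(q)\geq W(\xi)$, and concavity of $W$ completes (a).

For (b), concavity of $D$ gives $P-p^*\ge\lambda(q^*-q)$, and (2) gives $\lambda\xi=P-S(\xi)\ge P-p^*$.

For (c), let $\gamma=D(q)-S(q)\le\lambda q$. Beyond $q$, the function $D-S$ falls at rate at least $\lambda$. Hence $W^*-W(q)\le\gamma^2/(2\lambda)\le q\gamma/2\le W(q)/2$. □

## 3 Oligopoly versus Oligopsony

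Throughout this section, $W_s$ and $W_b$ are the surpluses at arbitrary equilibria of the two games of one market. Let $q_s$ and $q_b$ be the total quantities, and let $P_s=D(q_s)$ and $P_b=S(q_b)$ be the prices. By Proposition 1, $P_b\le p^*\le P_s$. The price takers in the two games receive
$$A=\int_0^{q_s}(D-P_s)\ge0,\qquad B=\int_0^{q_b}(P_b-S)\ge0,$$
and the strategic sides receive $\Pi_s=W_s-A$ and $\Pi_b=W_b-B$.

When $q_s<q^*$, let $\lambda$, $\xi$ and $R$ be the quantities associated with $q_s$ in (2). Put $f=q_s-\xi$, and define $\psi(t)=S(R)-S(R-t)$ for $0\le t\le R$. Proposition 1 then reads
$$\Pi_s\ge\int_0^\xi(P_s-S)+\int_0^f\psi. \tag{7}$$
When $q_b<q^*$, the counterparts of $\lambda$ and $\xi$ are $\mu=\partial^+S(q_b)>0$ and the solution $\eta\in(0,q_b]$ of
$$D(\eta)-\mu\eta=P_b. \tag{8}$$
When both $q_s<q^*$ and $q_b<q^*$, we write $g=P_s-P_b$ and $r=R-q_b$. The slope of $S$ is at least $\mu$ beyond $q_b$, so
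$$\psi(t)\ge\mu t\ \text{ on }[0,r],\qquad \psi(t)\geq\psi(r)=g\ \text{ on }[r,R]. \tag{9}$$

A monopolist can always secure the competitive profit by producing $q^*$. Competing producers cannot coordinate on such a choice, but convexity of supply gives them the same guarantee.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold. At any equilibrium, the strategic side receives in total at least its competitive surplus:*
$$\Pi_s\ge\int_0^{q^*}(p^*-S),\qquad\Pi_b\ge\int_0^{q^*}(D-p^*).$$
*Consequently $W_s+W_b\ge W^*$. In this inequality, $W^*$ cannot be replaced by any larger constant multiple of $W^*$.*

*Proof.* The first inequality is an equality if $q_s=q^*$, so assume that $q_s<q^*$. Since $R>q^*$, convexity gives $\psi(t)\ge p^*-S(q^*-t)$ for $t\le q^*$. Thus (7) implies
$$\Pi_s\ge(P_s-p^*)\xi+\int_0^\xi(p^*-S)+\int_{q^*-f}^{q^*}(p^*-S).$$
The omitted interval $[\xi,q^*-f]$ has length $q^*-q_s$, and on it $p^*-S\le P_s-S(\xi)=\lambda\xi$. By Lemma 3(b), the integral of $p^*-S$ over this interval is at most $(P_s-p^*)\xi$. This proves the first inequality, and reflection gives the second.

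Adding the two inequalities gives $W_s+W_b\ge W^*$. In Example 1, $(W_s+W_b)/W^*\to1$. □

If a fair coin decides which side holds the market power, the worst case ratio of expected surplus to $W^*$ is therefore exactly $1/2$. Our main theorem determines what can be guaranteed by choosing the side.

**Theorem 5** *Suppose that Assumptions 1 and 2 hold. For any equilibrium of the oligopoly and any equilibrium of the oligopsony,*
$$\max\{W_s,W_b\}\ge\rho\,W^*,\qquad\text{where }\ \rho=\frac{\sqrt{57}-5}{4}=0.6374\ldots \tag{10}$$
*The bound is attained by a pair of equilibria in a market with two producers and two consumers.*

*Proof.* The number $\rho$ is the positive root of $2\rho^2+5\rho-4=0$, and $\rho<23/36$. It follows that
$$1-\rho-\frac{\rho^2}{2}=\frac\rho4,\qquad\rho<\frac23,\qquad1-\rho^2>\frac7{12},\qquad2\rho<1+\frac5{18}. \tag{11}$$

For a single game, one can pass to a worse instance by flattening the price curve to the left of the equilibrium, as in [9]. Here that step is unavailable, because the price curve of one game describes the strategic players of the other. We use the following lemma in its place.

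**Lemma 6** *Let $L>0$, and let $e:[0,\infty)\to\mathbb R$ be Lipschitz, concave, nondecreasing, and constant on $[L,\infty)$, with $e(0)=0$. If $0\le x\le L$, $k\ge0$ and $k+2x\ge7L/12$, then*
$$\int_0^ke+\int_{L-x}^Le\ \ge\ \frac5{18}\int_0^Le .$$

*Proof of Lemma.* Rescale so that $L=1$. If $x\ge1/3$, the second integral alone suffices, since $e$ is nondecreasing. So assume that $x<1/3$.

The right derivative of $e$ has the form $\nu((t,1])$ for a finite nonnegative measure $\nu$ on $(0,1]$. Hence $e(t)=\int\min\{t,\tau\}\,d\nu(\tau)$. The claim is linear in $e$, so we may take $e(t)=\min\{t,\tau\}$ with $0<\tau\le1$. Then $\int_0^1e=\tau-\tau^2/2\le1/2$. For each $c\in[0,\tau]$ we have $e(t)\ge c-(c-t)^+$, and therefore
$$\int_0^ke\ge ck-\frac{c^2}2 .$$

If $\tau\le1-x$, take $c=\tau/2$. The left side of the claim is at least
$$\tau\Big(\frac k2+x\Big)-\frac{\tau^2}8\ \ge\ \frac{7\tau}{24}-\frac{\tau^2}8\ \ge\ \frac7{24}\Big(\tau-\frac{\tau^2}2\Big),$$
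and $7/24>5/18$. If $\tau>1-x$, take $c=1/3$. The left side is then at least
$$\frac k3-\frac1{18}+x(1-x)\ \ge\ \frac5{36}+x\Big(\frac13-x\Big)\ \ge\ \frac5{18}\cdot\frac12 .\qquad\square$$

Returning to the theorem, rescale quantities so that $q^*=1$. Suppose for a contradiction that $W_s<\rho W^*$ and $W_b<\rho W^*$. By Proposition 1, both $q_s$ and $q_b$ are less than $1$.

*Step 1: Bounds on $\xi$ and $\eta$.* Lemma 3(a) and its reflection give $\xi<\rho$ and $\eta<\rho$. If $\xi\ge q_b$, then Lemma 3(a) and the reflection of Lemma 3(c) give
$$W_s\ge W(\xi)\ge W(q_b)\ge\tfrac23W^*,$$
contrary to our supposition. Hence $\xi<q_b$, and likewise $\eta<q_s$. By (2) and (8), it follows that
$$\lambda\xi=P_s-S(\xi)\ge g,\qquad\mu\eta=D(\eta)-P_b\ge g. \tag{12}$$

*Step 2: Lower bounds on $\Pi_s$ and $\Pi_b$.* Define $e(t)=P_b-S((q_b-t)^+)$ for $t\geq 0$. This function satisfies the hypotheses of Lemma 6 with $L=q_b$. Its slope is at most $\mu$, and $\int_0^{q_b}e=B$. Since $\xi<q_b$,
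$$\int_0^\xi(P_s-S)=g\xi+\int_{q_b-\xi}^{q_b}e. \tag{13}$$

Let $t_0=\rho g/\mu$. We claim that
$$\psi(t)\ge\rho g-\mu(t_0-t)^++e\big((t-t_0)^+\big),\qquad0\le t\le R. \tag{14}$$
The right side is at most $\mu t$, so (9) proves (14) for $t\le r$. For $t\ge r$, we have $\psi(t)=g+e(t-r)$. Also $\mu r\le g$ by (9), and so
$$e\big((t-t_0)^+\big)\le e(t-r)+\mu(r-t_0)^+\le e(t-r)+(1-\rho)g .$$
This proves (14) in the remaining case.

Put $k=(f-t_0)^+$. Integrating (14) gives
$$\int_0^f\psi\ge\rho gf-\frac{\rho^2g^2}{2\mu}+\int_0^ke. \tag{15}$$
By (12), $t_0\le\rho\eta<\rho^2$. By Lemma 3(b), $q_s+\xi\ge1$. Therefore
$$k+2\xi\ \ge\ q_s+\xi-t_0\ >\ 1-\rho^2\ >\ \tfrac7{12}\,q_b .$$
Lemma 6 now shows that the integrals of $e$ in (13) and (15) sum to at least $5B/18$. Moreover, by (12),
$$g\xi+\rho gf=\rho gq_s+(1-\rho)g\xi\ \ge\ \rho gq_s+(1-\rho)\frac{g^2}{\lambda}.$$
Substituting in (7), we obtain
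$$\Pi_s\ge\frac5{18}B+\rho gq_s+(1-\rho)\frac{g^2}\lambda-\frac{\rho^2}2\,\frac{g^2}\mu. \tag{16}$$
Our supposition is unchanged by reflection, so we also have
$$\Pi_b\ge\frac5{18}A+\rho gq_b+(1-\rho)\frac{g^2}\mu-\frac{\rho^2}2\,\frac{g^2}\lambda. \tag{17}$$

*Step 3: An upper bound on $W^*$.* Let $\bar p=(P_s+P_b)/2$. For $t\geq 0$, concavity gives $D(q_s+t)-\bar p\le g/2-\lambda t$. Hence
$$\int_0^1(D-\bar p)\le A+\frac{gq_s}2+\frac{g^2}{8\lambda}.$$
Adding the reflected bound for $\int_0^1(\bar p-S)$ yields
$$W^*\le A+B+\frac g2(q_s+q_b)+\frac{g^2}8\Big(\frac1\lambda+\frac1\mu\Big). \tag{18}$$
On the other hand, $W_s+W_b=A+B+\Pi_s+\Pi_b$. By (11), (16) and (17),
$$W_s+W_b\ge2\rho(A+B)+\rho g(q_s+q_b)+\frac{\rho g^2}4\Big(\frac1\lambda+\frac1\mu\Big).$$
By (18), the right side is at least $2\rho W^*$. This contradiction proves (10).

*Step 4: Tightness.* Let $Q=1+\rho$, and define $S(q)=(q-Q)^+$ and $D(q)=1-S(q)$. Then $W^*=Q+1/4=\rho+5/4$.

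Producer 1 has marginal cost $S(z)$ and capacity $2$. Producer 2 has marginal cost $S(2+z)=1-\rho+z$. Their supply curve is $S$. The two consumers have utilities $U_n(z)=z-C_n(z)$, so their demand curve is $D$. With these choices, the oligopoly and the oligopsony have identical payoff functions and identical surplus functions.

Consider the vector $(1,\rho)$. Its total is $Q$, where the oligopoly price is $1$ and the one-sided slopes of $D$ are $0$ and $-1$. The producers' marginal costs are $0$ and $1$, so (1) holds with $\lambda_1=1$ and $\lambda_2=0$. This vector is therefore an equilibrium of both games, and
$$W_s=W_b=Q-\Big((1-\rho)\rho+\frac{\rho^2}2\Big)=1+\frac{\rho^2}2=\rho\Big(\rho+\frac54\Big)=\rho W^* .\qquad\square$$

A good side can be chosen without knowing the individual participants, or even how many there are.

**Corollary 7** *For any curves $D$ and $S$ as in Assumption 2,*
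$$\max\{w_s(D,S),w_b(D,S)\}\ge\rho W^*.$$

*Proof.* Otherwise, some set of producers with supply curve $S$ has an equilibrium with $W_s<\rho W^*$, and some set of consumers with demand curve $D$ has an equilibrium with $W_b<\rho W^*$. Together they form a market that violates Theorem 5. □

By Proposition 2, each of $w_s$ and $w_b$ is found by a minimization in one variable. The next example shows that curvature is needed on both sides of the market.

**Example 2** Let $0<\delta<1/4$, and let a single consumer have the concave demand curve $D(q)=1-(q-1)^+/\delta$. Two producers have marginal costs
$$C_1'(z)=(1-\delta/z)^++(z-2)^+,\qquad C_2'(z)=1+(z-2)^+,$$
with $C_1'(0)=0$. On $[0,2]$, the supply curve is $S(q)=(1-\delta/q)^+$. All of our assumptions hold except convexity of $S$, and $W^*\ge W(1)=\delta(1+\ln(1/\delta))$.

In the oligopoly, the vector $(\delta,1-\delta)$ satisfies (1) with $\lambda_1=1/\delta$ and $\lambda_2=0$. It gives $W_s=\delta$. The monopsonist's payoff is at most $z(1-S(z))=\min\{z,\delta\}$ for $z\le2$, and it is negative for $z>2$. Thus $z=\delta$ is optimal, and it gives $W_b=\delta$.

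Both $W_s/W^*$ and $W_b/W^*$ tend to zero with $\delta$. By reflection, concavity of demand cannot be dropped either. □

Theorem 4 implies that if one game retains only a fraction $\varepsilon$ of the surplus, then the other loses at most that fraction. For small $\varepsilon$, much more is true.

**Theorem 8** *Suppose that Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/6$. If one of the two games has an equilibrium with surplus at most $\varepsilon W^*$, then every equilibrium of the other has surplus at least*
$$\Big(1-\frac8{27}\cdot\frac{\varepsilon^3}{(1-2\varepsilon)^6}\Big)W^* .$$
*As $\varepsilon\to0$, neither the exponent $3$ nor the constant $8/27$ can be improved.*

*Proof.* By reflection, we may assume that $W_s\le\varepsilon W^*$. Normalize so that $q^*=1$, $p^*=0$ and $W^*=1$. We may assume that $q_b<1$, since otherwise $W_b=1$.

Parts (a) and (b) of Lemma 3 give $\xi\le\varepsilon$ and $f\ge1-2\varepsilon$. We also have $\int_0^1D\le A+P_s$, while Theorem 4 gives $\int_0^1(-S)\le\Pi_s$. Adding these two inequalities shows that $1\le W_s+P_s$. Thus $g\ge P_s\ge1-\varepsilon$.

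By (9), $\psi(t)\ge\min\{\mu t,g\}$. If $\mu f>g$, then $\psi(t)\geq gt/f$ on $[0,f]$, and (7) gives $W_s\ge gf/2\ge5/18>\varepsilon$. This is impossible, so $\mu f\le g$ and $\int_0^f\psi\ge\mu f^2/2$. The first integral in (7) is at least $P_s\xi$, which is at least $P_s^2/\lambda$ by Lemma 3(b). Therefore
$$\varepsilon\ \ge\ \frac{P_s^2}\lambda+\frac{\mu f^2}2\ \ge\ (1-2\varepsilon)^2\Big(\frac1\lambda+\frac\mu2\Big). \tag{19}$$

In particular, $\mu\le3/4<P_s$. By (8), $D(\eta)=P_b+\mu\eta\le\mu<D(q_s)$, so $\eta>q_s$. It follows that $D-S$ falls at rate at least $\lambda$ on $[\eta,1]$. At the left endpoint of this interval,
$$D(\eta)-S(\eta)=\mu\eta+S(q_b)-S(\eta)\le\mu q_b\le\mu .$$
The reflection of Lemma 3(a) and the inequality of arithmetic and geometric means now give
$$1-W_b\le\int_\eta^1(D-S)\le\frac{\mu^2}{2\lambda}=8\cdot\frac1\lambda\cdot\frac\mu4\cdot\frac\mu4\le\frac8{27}\Big(\frac1\lambda+\frac\mu2\Big)^3 .$$
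The bound follows from (19). Example 1 shows that it is asymptotically tight. □

For instance, if some oligopoly equilibrium retains at most 10% of the surplus, then every oligopsony equilibrium retains more than 99.8%.

We turn finally to two special cases in which [9] bounds each game separately. The first is that of affine curves.

**Theorem 9** *Suppose that Assumptions 1 and 2 hold, and that $D$ and $S$ are affine with slopes $-\lambda<0$ and $\mu>0$. Put $\theta=\lambda/(\lambda+\mu)$. Then*
$$\frac{w_s(D,S)}{W^*}=1-\frac{\theta^2}{1+2\theta},\qquad\frac{w_b(D,S)}{W^*}=1-\frac{(1-\theta)^2}{3-2\theta}.$$
*In particular, if the side with the steeper curve holds the market power, every equilibrium retains at least $7/8$ of $W^*$. When $\lambda=\mu$, this bound is tight for both games.*

*Proof.* Normalize so that $q^*=1$, $p^*=0$ and $\lambda+\mu=1$. Then $\theta=\lambda$ and $W^*=1/2$. The quantity $q=1-d$ is admissible exactly when $0<d\le\lambda/(1+\lambda)$. For such $q$, we have $P=\lambda d$, $\xi=\mu+\lambda d$ and $R-q=d/\mu$. Hence
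$$\begin{aligned}W^*-F(q)&=\int_q^1(D-P)+\int_\xi^{\xi+R-q}(P-S)-\int_1^R(P-S)\\
&=-\frac{\lambda d^2}2+\Big(\frac{\lambda\xi d}\mu-\frac{d^2}{2\mu}\Big)-\frac{\lambda^2d^2}{2\mu}\ =\ \lambda d-\frac{1+2\lambda}2\,d^2 .\end{aligned}$$
The maximum is $\lambda^2/(2+4\lambda)$, attained at the admissible value $d=\lambda/(1+2\lambda)$. Proposition 2 gives the first formula, and reflection gives the second. The function $\theta^2/(1+2\theta)$ is increasing and equals $1/8$ at $\theta=1/2$. □

As $\theta\to1$, the first formula tends to the constant $2/3$ of [9]. With affine supply, that constant is therefore approached only when supply is nearly flat relative to demand, and in that case the oligopsony is nearly efficient.

The second case is that of identical participants. Here the separate bounds on the loss in [9] are $1/(2M+1)$ and $1/(2N+1)$. When the side can be chosen, the numbers of participants add.

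**Theorem 10** *Suppose that Assumptions 1 and 2 hold, that $D$ and $S$ are differentiable, that the $M$ producers are identical, and that the $N$ consumers are identical. Then, at any pair of equilibria,*
$$\max\{W_s,W_b\}\ge\frac{2(M+N)}{2(M+N)+1}\,W^* .$$
*The constant is best possible for every $M$ and $N$.*

*Proof.* We may assume that $q_s,q_b<q^*$. In (1), all $\lambda_m$ then equal $\lambda>0$. If $x_m>x_j$, then $c_m<c_j$, which is impossible because a producer with the same cost cannot supply more at a lower price. The equilibrium is therefore symmetric, and all $c_m$ equal $S(q_s)$. Thus $W_s=W(q_s)$ and
$$M\big(D(q_s)-S(q_s)\big)=q_s|D'(q_s)|.$$
Likewise, $W_b=W(q_b)$ and $N(D(q_b)-S(q_b))=q_bS'(q_b)$.

Let $q=\max\{q_s,q_b\}$ and $\gamma=D(q)-S(q)>0$. By monotonicity, $M\gamma\le q|D'(q)|$ and $N\gamma\le qS'(q)$. Concavity of $D-S$ then gives
$$W^*-W(q)\le\frac{\gamma^2}{2(|D'(q)|+S'(q))}\le\frac{q\gamma}{2(M+N)}\le\frac{W(q)}{2(M+N)},$$
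which proves the bound.

For tightness, take a small $\delta>0$. Let $\sigma(q)=(q-1+\delta)^2/(4\delta)$ on $[1-\delta,1+\delta]$, and let $\sigma(q)=(q-1)^+$ elsewhere. Set $D=1-M\sigma$ and $S=N\sigma$, with individual costs $C(Mz)/M$ and individual utilities $U(Nz)/N$. For $q\ge1+\delta$, we have $S(q)>S(0)$ and $|D'(q)|=M>0$, so an oligopoly equilibrium with total $q$ would be symmetric and would satisfy $D(q)-S(q)=q$. This is impossible, since $D-S\le1$. The same holds for the oligopsony. Hence $W_s,W_b\le1+\delta$, whereas $W^*\to1+1/(2(M+N))$ as $\delta\to0$. □

## 4 Conclusion

When market supply is convex and market demand is concave, an arbitrarily high efficiency loss can occur in at most one of a market's two Cournot games. The better game always retains at least $(\sqrt{57}-5)/4$ of the maximal surplus, and this constant is exact. The side that should hold the market power can be selected from the two market curves alone. Without either curvature condition, no positive guarantee survives.

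We have located the symmetric point of the tradeoff between $W_s/W^*$ and $W_b/W^*$, and we have found its asymptotic form at both ends. We have not determined the rest of the tradeoff curve. Our results also leave open what happens when both sides exercise market power at once.
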